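# Tuning-Free Distributed Optimization on Directed Sensing Graphs Without Message Exchange

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note studies agents that seek to minimize a sum of local costs but exchange no messages. Each agent senses only its own displacement, its own gradient and one weighted sum of relative positions. The local costs may be nonconvex, with locally Lipschitz gradients of arbitrary growth. Their sum must be convex with a minimizer or, more generally, have a gradient that does not point inward far away. We give one deterministic rule, free of problem-dependent parameters, under which the agents reach consensus and approach the stationary points of the sum from all initial positions. It works on every time-varying, weight-balanced, jointly strongly connected digraph with bounded weights. Its parameters switch finitely often, and the errors are square integrable. With private random numbers and a common clock, convergence holds almost surely on every fixed strongly connected digraph, without knowledge of the left eigenvector. We also characterize the monotone gain laws for which the adaptive proportional-integral scheme of Li, Ding, Sun and Li converges on all fixed, strongly connected, balanced graphs, for all globally Lipschitz gradients with a strongly convex sum. A logarithmic law qualifies and no power law does. Their own law can diverge for quadratic costs.**

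***Index Terms*—Adaptive control, directed graphs, distributed optimization, relative measurements.**

## I. Introduction

Sensor networks, robot teams and learning systems often have to minimize a sum of costs, each of which is available to only one agent. Methods that combine local gradients with a consensus mechanism are well developed in discrete time [1] and in continuous time [2]–[4].

On weight-balanced digraphs, the algorithms of [3] and [4] assume convex local costs. Their gains are chosen from the Lipschitz constants and the network connectivity, and their guarantees become semiglobal for locally Lipschitz gradients. Li, Ding, Sun and Li [5] asked for global convergence with no such information, when the gradients are only locally Lipschitz and only the sum is strongly convex. They proposed coupling gains driven by relative errors. Their agents transmit internal states and, on unbalanced graphs, must know the left eigenvector of the Laplacian. In [6] that eigenvector is estimated by exchanging a vector with one entry per agent, and the gradients are globally Lipschitz.

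Other work addresses parts of this question. Adaptive gains built from relative information are used in [7] for convex local costs. Funnel coupling [8] admits nonconvex local costs on undirected graphs, with edge gains that may grow without bound. Standard methods can diverge when the local gradients are not globally Lipschitz, and a multi-stage gradient-tracking remedy is given in [9]. The digraph method of [10] lets the local Hessians grow linearly with the gradients. The parameter-free methods of [11] and [12] treat convex local costs and exchange stepsizes. Expanding truncations [13] need no growth condition, but use vanishing stepsizes and exchange truncation counters.

Two difficulties therefore remain when messages are unavailable. First, agents that adapt separately end up with different parameters, and a mismatch can destabilize the network. Second, nonconvex costs of unknown growth can drive the agents away, and no agent can announce a restart.

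This note overcomes both difficulties. Theorem 1 attains the goal of [5] without message exchange, on switching balanced digraphs, and under a condition on the sum that is weaker than convexity. Theorem 2 covers fixed unbalanced digraphs by private randomization, with a number of stored variables independent of the network size. We know of no earlier global result for this class of costs on digraphs without messages. Theorem 3 determines exactly which monotone gain laws overcome the first difficulty within the scheme of [5]. Its proof also shows that Theorem 1 of [5] is incorrect as stated.

Our inner loop is a saturated form of the algorithm of [4]. The search through a recurrent list of parameters comes from universal adaptive stabilization [14], [15], and the return to a bounded region is related to [13]. The additional ingredient is a proof that the agents need not search in step. An agent that falls behind has seen little residual, so it can inject only a small disturbance into the others.

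Section II fixes notation and Section III states the problem. Sections IV and V treat balanced and unbalanced graphs. Section VI characterizes the admissible coupling gains, and Section VII concludes.

## II. Notations and Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$. The $L^2$ and $L^\infty$ norms of a signal, on the interval under discussion, are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Lebesgue measure is written $\operatorname{meas}$. For $x_1,\dots,x_N\in\mathbb R^n$, the stacked vector is $x$ and the mean is $\bar x$. Matrices of size $N\times N$ act blockwise on stacked vectors, and $\Pi=I_N-\mathbf 1\mathbf 1^{\mathrm T}/N$. For $z\in\mathbb R^n$, let

$$\operatorname{sat}z=\frac{z}{\max\{1,|z|\}},\qquad P(z)=\operatorname{sat}(z-\operatorname{sat}z).$$

Both maps are 1-Lipschitz and bounded by one. The map $P$ is the gradient of a radial function. It vanishes for $|z|\le1$ and equals $z/|z|$ for $|z|\ge2$.

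### B. Graph Theory

A digraph on $N$ nodes is given by bounded, piecewise continuous weights $a_{ij}(t)\ge0$, with $a_{ii}=0$. Its Laplacian is defined by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The graph is *weight-balanced* if $\mathbf 1^{\mathrm T}\mathcal L(t)=0$ for all $t$. It is *jointly strongly connected* if there are $T,a>0$ such that, for every $t$, the pairs $(i,j)$ with $\int_t^{t+T}a_{ij}\ge a$ form a strongly connected digraph. In that case $\dot x=-\mathcal Lx$ reaches consensus uniformly exponentially [16]. A fixed strongly connected digraph has a unique positive vector $r$ with $r^{\mathrm T}\mathcal L=0$ and $\sum_ir_i=1$.

*Lemma 1:* Let the graph be weight-balanced and jointly strongly connected. There is $\Gamma\ge1$ such that, on any interval starting at $t_0$, every solution of $\dot\xi=-\mathcal L\xi+\Pi u$ with $\xi(t_0)=\Pi\xi(t_0)$ satisfies

$$\|\xi\|_q\le\Gamma\big(|\xi(t_0)|+\|u\|_q\big),\qquad q\in\{2,\infty\}.$$

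*Proof:* Balance makes the range of $\Pi$ invariant, and the transition matrix decays uniformly exponentially on it. Apply variation of constants and Young's convolution inequality. ■

### C. A Drift Estimate

*Lemma 2:* Let $U\ge0$ be absolutely continuous on $[t_0,t_1]$, let $D$ be measurable, and let $a,c,H>0$. Suppose that $\dot U\le H$ almost everywhere and $\dot U\le-a$ almost everywhere on $\{U>c\}\setminus D$. With $Q=U(t_0)+H\operatorname{meas}D$,

$$\sup U\le c+Q,\qquad \operatorname{meas}\{U>c\}\le\operatorname{meas}D+Q/a.$$

*Proof:* Integrate the derivative of $\max\{U-c,0\}$, which vanishes almost everywhere on $\{U\le c\}$. ■

## III. Problem Statement

Agent $i$ has a position $x_i\in\mathbb R^n$, whose velocity it controls, and a local cost $f_i:\mathbb R^n\to\mathbb R$. The network problem is

$$\min_{z\in\mathbb R^n}f(z),\qquad f=\sum_{i=1}^Nf_i. \tag{1}$$

The agents start at $t=0$ and use the same unit of time. Agent $i$ measures only $x_i-x_i(0)$, the gradient $\nabla f_i(x_i)$ at its current position, and the relative error

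$$e_i=\sum_{j=1}^Na_{ij}(x_i-x_j).$$

It has no identifier, does not know $N$, and cannot read any internal variable of another agent.

*Assumption 1:* Each $f_i$ is differentiable with a locally Lipschitz gradient. There are $z_0\in\mathbb R^n$ and $R_0\ge0$ such that $(z-z_0)^{\mathrm T}\nabla f(z)\ge0$ whenever $|z-z_0|\ge R_0$.

The agents know neither $z_0$ nor $R_0$. The second condition holds for every convex $f$ with a minimizer, so it includes the setting of [5]. It also holds for many nonconvex sums.

*Assumption 2:* The graph is weight-balanced and jointly strongly connected.

We say that a trajectory *solves* (1) if it is bounded and

$$x_i-\bar x\to0\quad\text{for all }i,\qquad \nabla f(\bar x)\to0.$$

All agents then approach the set of stationary points of $f$. For convex $f$ this is the set of minimizers. For strongly convex $f$, every $x_i$ converges to the minimizer $x^\star$.

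## IV. Adaptive Algorithm Without Messages on Weight-Balanced Directed Graphs

Every agent runs

$$\dot x_i=-e_i+w_i, \tag{2a}$$

$$\dot v_i=e_i,\qquad v_i(0)=0, \tag{2b}$$

$$w_i=-\eta_i\big[\operatorname{sat}(y_i/S_i)+4p_i\big], \tag{2c}$$

where

$$y_i=\nabla f_i(x_i)+v_i,\qquad p_i=P\big((x_i-x_i(0))/R_i\big).$$

Here $y_i$ is a local optimality residual, and $p_i$ pulls the agent toward its own starting point. The parameters are selected by the monitor

$$E_i(t)=\int_0^t\big(|\operatorname{sat}y_i|^2+|p_i|^2\big)\,ds+\max_{s\le t}\big(|v_i(s)|+|x_i(s)-x_i(0)|\big). \tag{3}$$

The *level* of agent $i$ is

$$\ell_i(t)=\min\{\ell\ge1:E_i(t)<b_\ell\},\qquad b_\ell=2^{3^\ell}. \tag{4}$$

The numbers $R_i$, $S_i$ and $1/\eta_i$ are the largest powers of $2$, $3$ and $5$, respectively, that divide $\ell_i$. Every triple of such powers occurs at infinitely many levels. All three numbers are at least one, so

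$$|w_i|\le|\operatorname{sat}y_i|+4|p_i|\le5. \tag{5}$$

For use in Section V, we allow disturbances and replace (2a) and (2b) by

$$\dot x_i=-e_i+w_i+d_i,\qquad v_i(t)=\int_0^te_i\,ds+d_i'(t), \tag{6}$$

where $d$ and $d'$ are continuous, bounded and square integrable on $[0,\infty)$.

Between switches the dynamics are locally Lipschitz in the state. By (5), the states and monitors are bounded on bounded intervals. The monitors are continuous and nondecreasing, so switches cannot accumulate. Hence the solution is unique and exists for all $t\ge0$.

Put $u=w+d$, $\xi=\Pi x$ and $\omega=v-d'+\xi$. Balance gives $\sum_i(v_i-d_i')=0$, and therefore $\sum_i\omega_i=0$. The network dynamics become

$$\dot{\bar x}=\bar u,\qquad \dot\xi=-\mathcal L\xi+\Pi u,\qquad \dot\omega=\Pi u. \tag{7}$$

*Lemma 3:* Under Assumptions 1 and 2, if all monitors are bounded, then the trajectory solves (1) and

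$$\int_0^\infty\Big(\sum_{i=1}^N|x_i-\bar x|^2+|\nabla f(\bar x)|^2\Big)dt<\infty. \tag{8}$$

*Proof:* By (3), $x$ and $v$ are bounded, hence so is $y$, and $y,p\in L^2$. Then $u\in L^2$ by (5), and $\xi\in L^2$ by Lemma 1. The identity

$$\nabla f(\bar x)=\sum_i\big[y_i-d_i'+\nabla f_i(\bar x)-\nabla f_i(x_i)\big]$$

and local Lipschitz continuity give (8). Since $\dot x$ is bounded, $\xi$ and $\nabla f(\bar x)$ are Lipschitz in time. They tend to zero by Barbalat's lemma. ■

*Theorem 1:* Under Assumptions 1 and 2, algorithm (2)–(4) solves (1) from all initial positions. The internal states are bounded, each agent switches finitely often, and (8) holds. The same conclusions hold with the disturbances in (6).

*Proof:* By Lemma 3 it suffices to bound the monitors. We exhibit a level that no agent can leave.

Translate coordinates so that $z_0=0$. Let $c_i=x_i(0)$ and $\rho=1+\max_i|c_i|$. Choose a power $R$ of $2$ and then a power $S$ of $3$ such that

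$$R\ge R_0+100N\rho,\qquad S\ge100N(G+3), \tag{9}$$

where $G=\max_i\max_{|z|\le2R+1}|\nabla f_i(z)|$. Let $1/\eta$ be a power of $5$ with $10\Gamma\eta\sqrt N\le1$. One further smallness condition on $\eta$ is imposed in Step 4.

Take a level $\ell\ge2$ with parameters $(R,S,\eta)$ and with $B:=b_{\ell-1}>\max_iE_i(0)$. Then $b_\ell=B^3$. Below, $C$ denotes constants independent of $\ell$, and $K$ denotes constants independent of both $\ell$ and $\eta$.

Suppose that some monitor reaches $B^3$. Let $t_0$ and $t_1$ be the first times at which $\max_iE_i$ equals $B$ and $B^3$. All signal norms in this proof refer to $J=[t_0,t_1)$. On $J$, the set

$$\mathcal I(t)=\{i:\ell_i(t)=\ell\}$$

is nonempty and nondecreasing. Every other agent has $E_i<B$, and we call it *lagging*. Define

$$\sigma^2=|d|^2+|d'|^2+\sum_{i\notin\mathcal I}\big(|\operatorname{sat}y_i|^2+|p_i|^2\big).$$

Whatever parameters the lagging agents use, (3) and (5) give

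$$\|\sigma\|_2^2\le CB,\qquad |u_i|\le6\sigma\ \ (i\notin\mathcal I),\qquad |x(t_0)|+|\omega(t_0)|\le CB. \tag{10}$$

Also $|u|\le C$, so $\bar x$ and $\omega$ have velocities bounded by $C$.

*Step 1: The disagreement is rarely large.* Split $u$ into the terms $w_i$ with $i\in\mathcal I$ and a remainder. The first part has norm at most $5\eta\sqrt N$. By Lemma 1, it contributes at most $1/2$ to $|\xi|$. By (10) and Lemma 1, the remainder and the initial condition contribute a signal of $L^2$ norm at most $CB$. Chebyshev's inequality now shows that

$$D_1=\{t\in J:\ |\xi|>1\ \text{ or }\ \sigma>\eta/(100N)\}$$

has measure at most $CB^2$. Lemma 1 also gives $\|\xi\|_\infty\le CB$.

*Step 2: The mean returns to a fixed ball.* Outside $D_1$, every $i\in\mathcal I$ satisfies

$$|p_i-P(\bar x/R)|\le\frac{|\xi_i-c_i|}{R}\le\frac1{100N}. \tag{11}$$

If also $|\bar x|>2R$, then $P(\bar x/R)=\bar x/|\bar x|$. The component of $w_i$ in this direction is at most $\eta(1-4+0.04)$ for each $i\in\mathcal I$. The remaining terms of $\sum_iu_i$ have total norm at most $6N\sigma\le0.06\eta$. Since $\mathcal I$ is nonempty,

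$$\frac{d}{dt}|\bar x|\le-\frac{2\eta}{N}.$$

By Lemma 2, $\|\bar x\|_\infty\le CB^2$, and $D_2=D_1\cup\{|\bar x|>2R\}$ has measure at most $CB^2$.

*Step 3: The integrators leave saturation.* Consider times outside $D_2$. Then $|x_i|\le2R+1$, and so

$$|y_i-\omega_i|=|\nabla f_i(x_i)+d_i'-\xi_i|\le G+2.$$

A lagging agent has $|\operatorname{sat}y_i|\le\sigma<1$. Hence $|y_i|\le\sigma$ and $|\omega_i|\le G+3$. Since $\sum_i\omega_i=0$,

$$\Big|\sum_{i\in\mathcal I}\omega_i\Big|\le N(G+3). \tag{12}$$

Let $\chi_i$ be the indicator of $i\in\mathcal I$. By (9)–(11), every agent, lagging or not, satisfies

$$u_i=-\eta\big[\operatorname{sat}(\omega_i/S)+4\chi_iP(\bar x/R)+\beta_i\big],\qquad|\beta_i|\le\frac7{100N}.$$

Moreover, $\sum_i\omega_i^{\mathrm T}\operatorname{sat}(\omega_i/S)\ge|\omega|^2/\max\{S,|\omega|\}$. When $|\omega|>S/2$, it follows from (7) and (12) that

$$\frac d{dt}|\omega|=\frac{\omega^{\mathrm T}u}{|\omega|}\le-\eta\Big[\frac12-\frac{8N(G+3)}S-0.07\Big]\le-\frac\eta4.$$

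By Lemma 2, $\|\omega\|_\infty\le CB^2$, and $D=D_2\cup\{|\omega|>S/2\}$ has measure at most $CB^2$. Outside $D$, we have $|y_i|<S$ for all $i$.

*Step 4: The energy is at most $CB^2$.* Let $\varepsilon=\eta/S$ and

$$g_i(z)=\nabla f_i(z)+4S\chi_iP\big((z-c_i)/R\big).$$

Outside $D$, an agent in $\mathcal I$ has $u_i=-\varepsilon(g_i(x_i)+v_i)+d_i$. A lagging agent has $|u_i|\le6\sigma$ and $|g_i(x_i)+v_i|=|y_i|\le\sigma$. Writing $g(z)$ for the stack of the $g_i(z)$, we obtain

$$u=-\varepsilon\big(g(\bar x)+\omega+\Delta\big),\qquad|\Delta|\le K|\xi|+C\sigma\qquad\text{outside }D. \tag{13}$$

Divide $J$ into at most $N$ intervals on which $\mathcal I$ is constant. On each of them, $N^{-1}\sum_ig_i$ is the gradient of a function $F$. Let $M$ be a Lipschitz constant of $g$ on $\{|z|\le2R+1\}$ that is valid for every $\mathcal I$. Put

$$\bar g=\nabla F(\bar x),\qquad\zeta=\Pi g(\bar x)+\omega,\qquad W=(M^2+1)F(\bar x)+\tfrac12|\zeta|^2.$$

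Outside $D$, we have $\dot{\bar x}=-\varepsilon(\bar g+\bar\Delta)$ and $\dot\omega=-\varepsilon(\zeta+\Pi\Delta)$. Thus, almost everywhere outside $D$,

$$\begin{aligned}\dot W/\varepsilon&\le-(M^2+1)|\bar g|\big(|\bar g|-|\Delta|\big)-|\zeta|^2+|\zeta||\Delta|+M|\zeta|\big(|\bar g|+|\Delta|\big)\\&\le-\tfrac12\big(|\bar g|^2+|\zeta|^2\big)+K|\Delta|^2.\end{aligned} \tag{14}$$

To integrate across $D$, multiply $W(\bar x,\omega)$ by a smooth compactly supported function equal to one near $\{|\bar x|\le2R,\ |\omega|\le S/2\}$. The product is bounded and globally Lipschitz. Its time derivative obeys (14) outside $D$ and is at most $C$ on $D$. Integrating over the intervals of constant $\mathcal I$ gives

$$\int_{J\setminus D}\big(|\bar g|^2+|\zeta|^2\big)dt\le K\|\xi\|_2^2+CB^2.$$

Now use (13) and $g(\bar x)+\omega=\mathbf 1\otimes\bar g+\zeta$ outside $D$, and $|u|\le C$ on $D$. This yields

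$$\|u\|_2^2\le\varepsilon^2K_0\|\xi\|_2^2+CB^2,$$

with $K_0$ independent of $\ell$ and $\eta$. Lemma 1 gives $\|\xi\|_2^2\le2\Gamma^2\|u\|_2^2+CB^2$. Fix $\eta$ so small that also $2\Gamma^2\varepsilon^2K_0\le1/2$. The norms are finite because $J$ is bounded, and we conclude that

$$\|\xi\|_2^2+\|u\|_2^2+\int_{J\setminus D}|\bar g|^2dt\le CB^2. \tag{15}$$

*Step 5: The monitors cannot reach $B^3$.* For $j\in\mathcal I$, let $P_j=P((\bar x-c_j)/R)$. If $P_j\ne0$, then $|\bar x|\ge R_0+99\rho$ and $P_j$ is a positive multiple of $\bar x-c_j$. Therefore $\bar x^{\mathrm T}P_j\ge|\bar x||P_j|/2$, and $\bar x^{\mathrm T}\nabla f(\bar x)\ge0$ by Assumption 1. Taking the inner product of

$$N\bar g=\nabla f(\bar x)+4S\sum_{j\in\mathcal I}P_j$$

with $\bar x$ gives $2S\sum_{j\in\mathcal I}|P_j|\le N|\bar g|$. This inequality is trivial if all $P_j$ vanish.

Outside $D$, each $i\in\mathcal I$ consequently satisfies

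$$|p_i|\le C\big(|\bar g|+|\xi|\big),\qquad|y_i|=|w_i/\varepsilon+4Sp_i|\le C\big(|u|+\sigma+|p_i|\big).$$

On $D$, the integrand in (3) is at most $2$. Before an agent joins $\mathcal I$, its integral is at most $B$. By (15), the integral in (3) is at most $CB^2$ at time $t_1$. The maximum in (3) is also at most $CB^2$, by the sup-norm bounds of Steps 1–3. Hence

$$B^3=\max_iE_i(t_1)\le CB^2.$$

The triple $(R,S,\eta)$ occurs at arbitrarily large levels, so we may choose $\ell$ with $B>C$. This is a contradiction, and no monitor reaches $b_\ell$. ■

*Remark 1:* The proof does not require the agents ever to share a level. It uses bounds on the gradients only in the fixed ball $\{|z|\le2R+1\}$. This is why arbitrary growth is allowed, and why the list of levels returns to each radius infinitely often.

*Remark 2:* The coupling gain in (2a) is always one, and the added input is bounded by five. The rule commutes with translations and orthogonal maps, so each agent can run it in its own fixed coordinate frame.

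*Remark 3:* By (8), the time average of the squared consensus and stationarity errors over $[0,T]$ is $O(1/T)$. This is the order of the standard bound for centralized gradient flow on a nonconvex cost. As in other universal schemes, the constant and the transients can be very large. No exponential rate is claimed.

## V. Adaptive Algorithm Without Messages on Unbalanced Directed Graphs

Let the graph now be fixed and strongly connected. If agent $i$ knows $r_i$, as in [5], it can replace $e_i$ by $r_ie_i$. The Laplacian $\operatorname{diag}(r)\mathcal L$ is balanced, so Theorem 1 applies.

Without such knowledge, no deterministic rule common to all agents works. The reason is the indistinguishability argument of [17]. Compare two agents joined by unit weights with the three-agent graph

$$a_{12}=a_{13}=\tfrac12,\qquad a_{21}=a_{31}=1,$$

in which agent 3 has the cost and initial state of agent 2. Agents 1 and 2 follow the same trajectories in both networks, although $f_1+f_2$ and $f_1+2f_2$ generally have different minimizers.

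Private randomization removes this obstruction. The agents alternate between working and probing. In working time $t$, they run (2c), (3) and (4) with

$$\dot x_i=-\hat r_ie_i+w_i,\qquad v_i(t)=\hat r_i(t)\int_0^te_i\,ds. \tag{16}$$

At working time $j=1,2,\dots$, they freeze these integrals and the monitors, and perform probe $j$:

1. For $j^2+1$ consecutive slots, each of length $j$, all agents follow $\dot x_i=-e_i$, apart from the pulses below.
2. Agent $i$ chooses one of the last $j^2$ slots, uniformly and independently. During the first time unit of that slot it adds $\theta_i/j$ to its velocity, where $\theta_i$ is any unit vector.
3. Its estimate $r_i^{(j)}$ is $j\theta_i^{\mathrm T}$ times its own displacement over that slot, clipped to $[0,1]$.
4. After the last slot, each agent returns in one time unit, along a straight line, to its position at the start of the probe.

Set $r_i^{(0)}=1$ and $\hat r_i=1$ on $[0,1]$. On $[j,j+1]$, let $\hat r_i$ pass linearly from $r_i^{(j-1)}$ to $r_i^{(j)}$.

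*Theorem 2:* Let Assumption 1 hold, and let the graph be fixed and strongly connected. From all initial positions, algorithm (16) with the probes above solves (1) almost surely. Almost surely, each level switches finitely often and (8) holds in working time.

*Proof:* See the Appendix. ■

*Remark 4:* Each agent stores $O(n)$ real numbers and a fixed number of counters. The probing schedule uses the common clock, but it depends on neither $N$ nor the graph.

## VI. Admissible Dynamic Coupling Gains

We now return to the scheme of [5], in which internal states are transmitted, and allow a general gain law:

$$\dot v_i=k_ie_i,\qquad \dot x_i=-\nabla f_i(x_i)-k_ie_i-(\mathcal Lv)_i, \tag{17a}$$

$$\dot\alpha_i=|e_i|^2,\qquad k_i=\varphi(\alpha_i). \tag{17b}$$

Here $\varphi:(0,\infty)\to(0,\infty)$ is locally Lipschitz, nondecreasing and unbounded.

Consider all fixed, strongly connected, weight-balanced graphs, all costs with globally Lipschitz gradients and a strongly convex sum, and all initial conditions with $\alpha_i(0)>0$. We call $\varphi$ *admissible* if, in every such case, the solution exists for all $t\ge0$, the $\alpha_i$ are bounded and $x_i\to x^\star$.

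*Theorem 3:* The law $\varphi$ is admissible if and only if

$$\liminf_{s\to\infty}\frac{\varphi(\lambda s)}{\varphi(s)}=1\qquad\text{for every }\lambda>1. \tag{18}$$

In particular, $\log(1+s)$ is admissible, whereas $s^p$ is not admissible for any $p>0$.

In the terminology of regular variation [18], condition (18) says that $\varphi$ does not have positive increase.

*Proof: Sufficiency.* Since $\sum_i\nabla f_i(x^\star)=0$, there is $v^\star$ with $(\mathcal Lv^\star)_i=-\nabla f_i(x^\star)$. For a constant $\kappa\ge1$, put

$$z=\bar x-x^\star,\qquad\xi=\Pi x,\qquad\omega=\Pi(v-v^\star)+\xi,$$

$$h_i=\nabla f_i(x_i)-\nabla f_i(x^\star),\qquad\Delta_i=(k_i-\kappa)e_i.$$

Then

$$\dot z=-\bar h-\bar\Delta,\qquad\dot\omega=-\Pi h-\mathcal L(\omega-\xi),\qquad\dot\xi=-\kappa\mathcal L\xi-\Pi\Delta+\dot\omega.$$

The assumptions on the costs give $|h|\le C(|z|+|\xi|)$ and $z^{\mathrm T}\bar h\ge c|z|^2-C|z||\xi|$ with $c>0$. The matrix $\mathcal L+\mathcal L^{\mathrm T}$ is positive definite on the range of $\Pi$. Differentiate $|z|^2$, $|\omega|^2$ and $|\xi|^2$, apply Young's inequality, and integrate over any interval $[0,T]$ of existence. This gives

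$$\begin{aligned}\|z\|_2&\le C\big(1+\|\xi\|_2+\|\Delta\|_2\big),\\ \|\omega\|_2&\le C\big(1+\|z\|_2+\|\xi\|_2\big),\\ \|\xi\|_2&\le C+\frac C\kappa\big(\|\Delta\|_2+\|z\|_2+\|\omega\|_2+\|\xi\|_2\big),\end{aligned} \tag{19}$$

with $C$ independent of $\kappa$ and $T$. Thus, for all sufficiently large $\kappa$,

$$\|e\|_2^2\le C+C\|\Delta\|_2^2/\kappa^2. \tag{20}$$

Suppose that $\max_i\alpha_i$ is unbounded on the maximal interval of existence. For large $b$, let $T$ be the first time it equals $b$, and take $\kappa=\varphi(b)$. Changing variables separately for each agent gives, for every $\lambda>1$,

$$\frac{\|\Delta\|_2^2}{\kappa^2}=\sum_i\int_{\alpha_i(0)}^{\alpha_i(T)}\Big(1-\frac{\varphi(s)}{\varphi(b)}\Big)^2ds\le Nb\Big[\frac1\lambda+\Big(1-\frac{\varphi(b/\lambda)}{\varphi(b)}\Big)^2\Big].$$

By (18), the bracket can be made arbitrarily small along a sequence $b\to\infty$, after first fixing a large $\lambda$. But $b\le\max_i\alpha_i(0)+\|e\|_2^2$. Hence (20) gives $b\le C+b/2$ along that sequence, a contradiction.

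The gains are therefore bounded, and the solution exists for all time. Moreover $e\in L^2$, so $\xi\in L^2$ and $\Delta\in L^2$ for any fixed $\kappa$. By (19), the signals $z,\omega,\xi$ and their derivatives belong to $L^2$. These signals tend to zero.

*Necessity.* If (18) fails, there are $\lambda,q>1$ and $s_0>0$ such that $\varphi(\lambda s)\ge q\varphi(s)$ for $s\ge s_0$. By iteration and monotonicity, some integer $m$ satisfies $\varphi(m^2s)\ge12\varphi(s)$ for $s\ge s_0$.

Take $n=1$ and the undirected star with unit weights, hub $0$ and $m$ leaves. With $H=34m$, let

$$f_0(z)=\tfrac12(3m-1)Hz^2,\qquad f_i(z)=-\tfrac12Hz^2\quad(1\le i\le m).$$

The sum is strongly convex. Start all agents at $x_i=1$ and $v_i=0$, with $\alpha_0=m^2s_0$ and $\alpha_i=s_0$ at the leaves.

The leaves remain identical. Put $\delta=x_0-x_1$, $\nu=v_0-v_1$ and $k=mk_0+k_1$. Since $e_0=m\delta$ and $e_1=-\delta$, we have $\alpha_0=m^2\alpha_1$ at all times. Hence $k_0\ge12k_1$. The dynamics reduce to

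$$\begin{aligned}\dot x_1&=Hx_1+k_1\delta+\nu,\\ \dot\delta&=-3mHx_1-\big[(3m-1)H+k\big]\delta-(m+1)\nu,\\ \dot\nu&=k\delta.\end{aligned}$$

Define $U=x_1-(2|\delta|+|\nu|)/(12m)$, so that $U(0)=1$. While $U>0$, we have $x_1\ge U$ and $|\nu|\le12mx_1$. Almost everywhere on such an interval,

$$\dot U\ge\frac H2x_1+\Big(\frac k{12m}-k_1\Big)|\delta|-\frac43|\nu|\ge(17m-16m)x_1\ge mU.$$

Thus $x_1(t)\ge e^{mt}$ as long as the solution exists, and $\varphi$ is not admissible. ■

### A. Example 1: Quadratic Costs

Algorithm (3) of [5] uses $k_i=\gamma_1(\alpha_i+|e_i|^2)$ and multiplies the gradients by $\gamma_2$. Take the star above with $m=4$, hub cost $748z^2/\gamma_2$ and leaf costs $-68z^2/\gamma_2$. The sum is $476z^2/\gamma_2$.

The initial conditions used in the proof give $k_0=16k_1$ at all times. The estimate of $U$ needs only $k_0\ge12k_1$. Hence $x_1(t)\ge e^{4t}$ on the interval of existence, for all $\gamma_1,\gamma_2>0$. This contradicts Theorem 1 of [5]. The proof there bounds the gradients on a set that is not shown to be invariant.

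### B. Example 2: Locally Lipschitz Gradients

No choice of $\varphi$ makes (17) work under Assumption 1 alone. Take two scalar agents joined by unit weights, and prescribe $x_1=1+t$ and $x_2=-1-t$. For given initial values, $\alpha_i$, $k_i$ and $v_i$ are then locally Lipschitz functions of $t$.

The equations for $\dot x_i$ prescribe $f_1'$ on $[1,\infty)$ and $f_2'$ on $(-\infty,-1]$. Set $f_1'(z)=z-f_2'(z)$ for $z\le-1$, interpolate $f_1'$ linearly on $[-1,1]$, and set $f_2'(z)=z-f_1'(z)$ everywhere. The gradients are locally Lipschitz and $f'(z)=z$, yet the prescribed divergent paths solve (17). Theorem 1 does apply to these costs.

*Remark 5:* Sun, Rantzer, Li and Robertsson [19] observed that unequal high gains can destabilize a plant that equal gains stabilize. They adaptively stabilize $\dot x=(A-B\operatorname{diag}(k))x$ when $B$ is an H-matrix with positive diagonal. With $k_i=\varphi(\alpha_i)$, $\dot\alpha_i=x_i^2$ and (18), it suffices that $-B$ be Hurwitz. Indeed, $\dot x=-\kappa Bx+Ax-B\Delta$ gives (20) with $e=x$, and the rest of the sufficiency proof is unchanged.

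## VII. Conclusion

Agents that sense relative positions can solve (1) globally without messages, tuning or convex local costs, provided that the gradients are locally Lipschitz and the sum satisfies Assumption 1. One deterministic rule suffices on switching, balanced, jointly strongly connected digraphs. Private randomization extends it to all fixed strongly connected digraphs. For the scheme (17) with globally Lipschitz gradients and a strongly convex sum, the admissible monotone gain laws are exactly those without positive increase. Exponential rates and moderate transient bounds in the setting of Theorem 1 are not established here.

## Appendix

### A. Proof of Theorem 2

Since $\hat r_i\ge0$ and $|w_i|\le5$, the quantity $\max_i|x_i|$ grows at rate at most five in working time. Each probe restores the positions. Hence

$$|e_i(t)|\le C(1+t),\qquad\Big|\int_0^te_i\,ds\Big|\le C(1+t)^2, \tag{21}$$

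and the diameter of the positions at the start of probe $j$ is at most $Cj$.

The flow $\dot x=-\mathcal Lx$ keeps the agents in the convex hull of their positions, and the pulses of probe $j$ have total size at most $N/j$. Throughout that probe, including the return, all agents therefore stay within $N/j$ of the convex hull of their positions at its start.

The last $j-1$ time units of every slot contain no pulse. By exponential consensus, the diameter at the end of every slot is at most $Cje^{-\mu j}$, for some $\mu>0$ that depends on the graph.

Suppose that the agents choose distinct slots. During the slot of agent $i$, the point $\sum_lr_lx_l$ moves by exactly $r_i\theta_i/j$, because $r^{\mathrm T}\mathcal L=0$. That slot is not the first, so at both of its ends $x_i$ is within $Cje^{-\mu j}$ of this point. Clipping cannot increase the error, and thus

$$|r_i^{(j)}-r_i|\le Cj^2e^{-\mu j}. \tag{22}$$

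The probability that two agents share a slot in probe $j$ is at most $N^2/j^2$. By the Borel–Cantelli lemma, (22) holds almost surely for all but finitely many $j$. Fix such an outcome.

In working time, (16) is the system (6) for the balanced Laplacian $\operatorname{diag}(r)\mathcal L$, with

$$d_i=(r_i-\hat r_i)e_i,\qquad d_i'=(\hat r_i-r_i)\int_0^te_i\,ds.$$

These signals are continuous, and they decay exponentially by (21) and (22). Theorem 1 therefore gives all the conclusions in working time.

In particular, the diameter at the start of probe $j$ tends to zero. During that probe, each agent stays within this diameter plus $N/j$ of its starting position. Boundedness, consensus and $\nabla f(\bar x)\to0$ consequently hold in real time as well. ■
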